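\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\ledger}{\mathcal{L}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\fee}{\mathsf{fee}}
\newcommand{\node}{\mathsf{N}}
\newcommand{\reward}{\mathcal{F}}
\newcommand{\maxfee}{\bar{\mathcal{F}}}
\newcommand{\mempool}{\mathcal{M}}
\newcommand{\budget}{\mathcal{B}}
\newcommand{\cens}{\mathsf{cens}}
\newcommand{\paid}{\mathsf{paid}}
\newcommand{\rat}{\mathcal{R}}
\newcommand{\seen}{\mathcal{S}}
\newcommand{\comm}{\mathcal{C}}
\newcommand{\handover}{\mathsf{HO}}
\newcommand{\ep}{\mathsf{ep}}

\newenvironment{proofof}[1]{\par\addvspace{6pt}\noindent\textit{Proof of #1.}\ }{\qed\par\addvspace{6pt}}

\title{Counting Coins in the SMR Game:\\ A Simpler Proof of the Censorship Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Counting Coins in the SMR Game}
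\institute{}

\begin{document}
\maketitle

\begin{abstract}
Avarikioti, Sofikitis and Stefo study state machine replication in which all
validators are rational or Byzantine. Their main theorem bounds censorship,
assuming that a rational signer can always fall back on an equal share of an
uncensored block. If fees are censored at some height, they amount to less than
a $\rho$ fraction of the available fees plus the adversary's own expenditure,
where $\rho$ is his fraction of the quorum. The bound is tight when the
rational signers hold the same transactions. We give a simpler proof of both
claims in the same model. It rests on conservation of coins: whatever the
rational signers collect comes from the fees of the block or from the
adversary's budget. Neither the bribes nor the adversary's reward need to be
computed. In a static committee, the same observation excludes equivocation
when the budget is at most one stake minus the largest fee value of a block.

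We also shorten the safety analysis of their construction, which assumes
synchrony and one honest, always-online full node. Comparing each client with
the store of that node gives safety for static and for changing committees,
without induction over the execution. Together, the two arguments recover their
static liveness theorem, for the budget above and sufficiently high fees.
\end{abstract}

\section{Introduction}\label{sec.introduction}

In a quorum-based protocol for state machine replication (SMR), a block is
certified when $q=2f+1$ out of $3f+1$ validators sign it. If the signers share
the fees of the block, each of them has a reason to include every transaction.
However, Byzantine signers earn fees too, and they can spend them on bribes.
Avarikioti, Sofikitis and Stefo~\cite{smrgame} determine how much censorship
these bribes can buy. Suppose that fees of value $V$ are available at a height,
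that a rational signer can secure $V/q$ by refusing to censor, and that the
adversary supplies a fraction $\rho$ of the signatures. If he adds $\budget_h$
coins of his own, then any positive value that he censors is below
$\rho V+\budget_h$. When the rational signers hold the same transactions, this
bound cannot be improved~\cite[Theorem 2]{smrgame}.

Their proof follows the individual payments. It bounds the bribe of each
signer, bounds the reward that the adversary earns from the censored block, and
solves the resulting inequality, in which the censored value appears on both
sides. For tightness it computes both quantities again. Yet these payments only
move coins among the validators, and the final bound says simply that a
censored coin costs one coin. Can the theorem be proved without following the
payments at all?

\subsection{Related Work}\label{sec.related}

\noindent\textbf{Censorship.} Fox, Pai and Resnick~\cite{fox} measure
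censorship resistance by the cost of keeping a transaction out. With a single
proposer, this cost is the tip that the proposer forgoes. CoBRA~\cite{cobra}
considers bribes that are financed by participation rewards. The closest work
is~\cite{smrgame}, to which the model, the construction and all four theorems
below are due. We know of no other proof of its censorship theorem.

\noindent\textbf{Joint utility.} Transfers inside a coalition cancel when the
utilities of its members are added. This standard principle underlies the
treatment of collusion in fee mechanisms by Roughgarden~\cite{eip1559} and by
Chung and Shi~\cite{chungshi}. Pricing a winning coalition by the outside
options of its members is familiar from the bargaining model of Baron and
Ferejohn~\cite{baron}. We apply these two ideas to the signers of a certificate.

\noindent\textbf{Safety beyond the honest majority.} The freezing gadget is due
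to Sridhar, Zindros and Tse~\cite{bettersafe}; see also Sridhar et
al.~\cite[Theorem 4]{majority}. They prove safety by showing that, of two
clients, the one that confirms later has seen the ledger of the other. We keep
this argument. We place each confirmation at one instant in the history of a
shared store, as in linearizability~\cite{herlihy}, and the pattern of writing
before reading is that of adopt-commit protocols~\cite{gafni}.

\subsection{Our Work}

We add up what the rational signers collect. There are $(1-\rho)q$ of them, and
each accepts a censoring block $b$ only for more than $V/q$ in total. The only
sources of coins are the fees $\reward(b)$ of the block and the adversary's
budget. Hence
\begin{equation}\label{eq.main}
    (1-\rho)V \;<\; \reward(b)+\budget_h \,.
\end{equation}
The censored value is $V-\reward(b)$, so this is the upper bound. For
tightness, the adversary tops up every rational signer to just above $V/q$.

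\noindent\textbf{Assumptions.} We use the model and the construction
of~\cite{smrgame} and add no assumption. The censorship theorem needs the
fallback option above, which is part of \emph{adversarial participation}.
Safety needs synchrony and \emph{existential honesty}, that is, one honest full
node that is always online. Liveness needs all of these and a bounded budget.

\noindent\textbf{Contributions.} Our contribution lies in the proofs. The
theorems and the corollary carry the same numbers as in~\cite{smrgame}.
\begin{itemize}
\item \emph{Censorship from conservation.} One accounting fact
(\Cref{lem.conservation}) gives both directions of the main theorem
(\Cref{thm.censorship}). The original proof is already short, and ours uses the
same choice of each signer between two blocks. What we remove are its two
intermediate estimates, on the bribes and on the adversary's reward, and the
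calculation that combines them. The same fact replaces the separate calculation
for equivocation in a static committee (\Cref{lem.equivocation}).
\item \emph{Safety from one snapshot.} The store of the honest full node lies
between two views of any client that stays awake for $2\Delta$ rounds
(\Cref{lem.snapshot}). This replaces the two case analyses on waking times in
the proofs of static safety and liveness (\Cref{thm.safety,thm.liveness}).
\item \emph{Changing committees without induction.} The proof of dynamic safety
in~\cite{smrgame} establishes two invariants by induction and then takes a
minimal counterexample among all confirmations. We follow only the block at
which two ledgers part (\Cref{thm.dynamic}).
\end{itemize}
We do not revisit liveness for changing committees or the matching
impossibility result~\cite[Theorems 5 and 6]{smrgame}.

\noindent\textbf{Organization.} \Cref{sec.model,sec.construction} recall the
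model and the construction. \Cref{sec.analysis} treats a static committee,
\Cref{sec.dynamic} treats changing committees, and \Cref{sec.discussion}
comments on the scope of the argument. The appendix contains all proofs. The
proof of the main theorem uses only \Cref{lem.conservation}.

\section{Model}\label{sec.model}

This section restates the parts of the model of~\cite{smrgame} that we need.

\subsection{System Model}

\noindent\textbf{Parties.} There are $3f+1$ validators, which are always awake
and stake $D$ coins each. The adversary controls $f$ of them, and the others
are rational. Clients may sleep at any time, and they talk only to validators
and full nodes. To submit a transaction, an honest client sends it to all
validators. Among the full nodes there is an honest one, $\node$, that is
always awake and is connected to every client. Its identity is unknown. Any
other full node and any number of clients may be corrupt.

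\noindent\textbf{Time and network.} Parties share a clock that counts rounds. A
message arrives within $\Delta$ rounds if its recipient stays awake for that
long. Messages that a sleeping party misses are lost. Signatures are
unforgeable and hashes are collision resistant.

\noindent\textbf{Blocks and certificates.} A block consists of a height, the
hash of its parent, and any number of transactions. A ledger is a chain of
blocks on top of a public genesis block $G$. Two ledgers \emph{conflict} if
neither is a prefix of the other, and two blocks conflict if neither extends
the other. A \emph{certificate} for a block consists of signatures on it by
$q=2f+1$ distinct validators, and it travels together with the block. The
underlying protocol is accountable: a validator that signs the certificates of
two conflicting blocks forfeits its stake.

\noindent\textbf{Fees and rewards.} A transaction $\tx$ has a fee
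$\tx.\fee\geq0$, and $\reward(X)$ is the sum of the fees in a set or block $X$.
Every block has $\reward(b)\leq\maxfee$, where $\maxfee<D$. Each of the $q$
signers of $b$ has a \emph{share} of $\reward(b)/q$, which is paid once an
honest client confirms $b$. We write $\mempool^v_r$ for the transactions
pending at validator $v$ in round $r$.

\noindent\textbf{Adversarial model.} The adversary has a budget $\budget$ and
can make side payments. Each of them is charged to the height of the action
that it buys. Let $\paid_h$ be the total charged to height $h$, including the
fees of his own transactions, and let $g_h$ be the reward that his validators
receive from the block of height $h$. The budget covers the shortfall:
\[
    \budget_h=\max(0,\ \paid_h-g_h)\,,\qquad \sum\nolimits_h\budget_h\leq\budget\,.
\]

\noindent\textbf{Adversarial participation.} The adversary decides how many of
his validators appear in a certificate. A rational validator $v$ that is asked
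to sign a block $b$, proposed in round $r$, weighs this against signing the
\emph{fallback block} $b\cup\mempool^v_r$. The $q$ rational validators can
certify the fallback block on their own, and each then earns $1/q$ of its fees.
Neither choice involves slashing or a double-spend. As in the attack
of~\cite{smrgame}, the adversary can have a block proposed by one of his
validators or by a signer that he pays.

\subsection{Ledger Properties}

\begin{definition}[Safety]\label{def.safety}
A protocol is \emph{safe} if no two ledgers output by honest clients, in any
rounds, conflict.
\end{definition}

\begin{definition}[Bandwidth and censored value]\label{def.censored}
Consider the block $b$ certified at height $h$. Let $r$ be the round of its
proposal and $\rat$ the set of its rational signers. The \emph{bandwidth}
$\rho\leq f/q$ is the fraction of its signers that are Byzantine, so
$|\rat|=(1-\rho)q$. The \emph{available transactions} and the \emph{censored
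value} are
\[
    \mempool_h=b\cup\bigcap\nolimits_{v\in\rat}\mempool^v_r\,,\qquad
    \cens_h=\reward(\mempool_h)-\reward(b)\,.
\]
\end{definition}

\subsection{Utilities}

A rational validator values a signature by the block reward, the side payment
and the double-spending gain that it brings, less the stake that it forfeits.
Side payments are made in advance, and a validator that takes one carries out
the action. A deviation, such as equivocating or signing a block that omits a
fee-paying transaction the validator holds, occurs only if it is strictly
profitable.

\section{Construction}\label{sec.construction}

We recall the finalization layer of~\cite{smrgame}, whose clients run the
gadget of~\cite{bettersafe}. Validators execute the underlying protocol and
pass its certificates to the full nodes.

\noindent\textbf{Full nodes.} A full node starts with an empty store. Whenever
a new certificate arrives, it adds the certificate to the store and forwards it
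to everyone at once. It answers a request with its whole store.

\noindent\textbf{Clients.} A client has a set $R$ of certificates, a set
$\seen$ of ledgers, and an output, all initially empty. It follows four rules.
\begin{enumerate}
\item On waking, it sends a request to the full nodes.
\item On receiving a message, it forwards the message and adds its certificates
to $R$. It then \emph{accepts} every valid ledger whose blocks all have
certificates in $R$. If an accepted ledger is not yet in $\seen$, the client
adds it and schedules its confirmation for $2\Delta$ rounds later.
\item At the confirmation of $\ledger$, it makes $\ledger$ its output, provided
that $\ledger$ extends the current output and conflicts with no ledger in
$\seen$. The confirmations of a round run after its messages are processed.
\item On falling asleep, it erases $R$, $\seen$ and the scheduled
confirmations, and retains its output.
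\end{enumerate}
A ledger is valid if its parent hashes match and its transactions execute
correctly from $G$. A client \emph{freezes} if $\seen$ contains two conflicting
ledgers.

\section{Analysis}\label{sec.analysis}

The committee is static throughout this section, whose proofs are in
\Cref{app.static}. One lemma accounts for certificates, and another for coins.

\subsection{Safety}

Let $Q_t$ be the store of $\node$ and $R^c_t$ the set $R$ of client $c$, both
after the messages of round $t$. The store $Q_t$ only grows with $t$.

\begin{lemma}[Snapshot]\label{lem.snapshot}
If an honest client $c$ is awake throughout $[t,t+2\Delta]$, then
$R^c_t\subseteq Q_{t+\Delta}\subseteq R^c_{t+2\Delta}$.
\end{lemma}

By rule 4, a client has been awake for the $2\Delta$ rounds before any
confirmation that it runs. So, if honest clients $c_1$ and $c_2$ run
confirmations in rounds $s_1\leq s_2$, then
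\begin{equation}\label{eq.chain}
    R^{c_1}_{s_1-2\Delta}\subseteq Q_{s_1-\Delta}\subseteq Q_{s_2-\Delta}
    \subseteq R^{c_2}_{s_2}\,.
\end{equation}

\begin{theorem}[Safety]\label{thm.safety}
Under synchrony and existential honesty, the construction is safe, however the
validators behave.
\end{theorem}

\subsection{Liveness}

Fix a certified block $b$ of height $h$ such that no other block of that height
is rewarded. The \emph{income} of a rational validator is its share of $b$, if
it has one, plus the side payments to it that are charged to $h$. This is what
it collects at height $h$ if $b$ is confirmed.

\begin{lemma}[Conservation]\label{lem.conservation}
The total income $I$ of any set of rational validators satisfies
$I\leq\reward(b)+\budget_h$. If $b$ is confirmed, the set is $\rat$, and its
members receive all side payments charged to $h$, then
$\budget_h=\max(0,\ I-\reward(b))$.
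\end{lemma}

We apply the lemma first to a single validator that must recover its stake, and
then to the rational signers, who must do better than their fallback.

\begin{lemma}[No equivocation]\label{lem.equivocation}
Assume synchrony, existential honesty and $\budget\leq D-\maxfee$. Then
certified blocks never conflict, and honest clients never freeze.
\end{lemma}

\begin{theorem}[Censorship]\label{thm.censorship}
Under adversarial participation, the following hold.
\begin{enumerate}
\item If the block certified at height $h$ has bandwidth $\rho$ and
$\cens_h>0$, then
\[
    \cens_h<\rho\,\reward(\mempool_h)+\budget_h\,.
\]
\item Let all rational signers hold the same set $M$ of transactions, let
$X\subseteq M$ have $\reward(X)=c>0$, and let $\varepsilon>0$. For any
bandwidth $\rho\in\{0,\frac1q,\dots,\frac fq\}$, the adversary can have
$M\setminus X$ certified at height $h$, with $\mempool_h=M$. Once this block is
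confirmed,
\[
    \budget_h=\max(0,\ c-\rho\,\reward(\mempool_h)+\varepsilon)\,.
\]
\end{enumerate}
\end{theorem}

Item 1 is inequality~\eqref{eq.main} with $V=\reward(\mempool_h)$. Given $V$,
the rational signatures have the same threshold price $(1-\rho)V$, whichever
transactions are censored. Each censored coin is one coin less in the block
with which to pay that price. The price of inclusion is read off the same
inequality.

\begin{corollary}[Price of inclusion]\label{cor.inclusion}
Assume adversarial participation. Let the block $b$ certified at height $h$
have bandwidth $\rho$, let $\tx\in\mempool_h$ have a positive fee, and put
$W=\reward(\mempool_h\setminus\{\tx\})$. If $b$ omits $\tx$, then
\[
    \tx.\fee<\frac{\rho W+\budget_h}{1-\rho}
    \leq\frac{fW+(2f+1)\budget_h}{f+1}\,.
\]
\end{corollary}

\begin{theorem}[Liveness]\label{thm.liveness}
Assume synchrony, existential honesty, adversarial participation and
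$\budget\leq D-\maxfee$. Then honest clients never freeze. Moreover:
\begin{enumerate}
\item Let $\node$ hold the certificates of a valid ledger $\ledger$ by round
$s$, and let $s'\geq s$. The output of an honest client that is awake
throughout $[s',s'+4\Delta]$ extends $\ledger$ by round $s'+4\Delta$.
\item Let an honest client submit $\tx$ in round $r$, and consider the heights
whose blocks are proposed after round $r+\Delta$. Suppose that, for some
$\delta>0$, each of them satisfies
$\tx.\fee\geq\frac{f}{f+1}\reward(\mempool_h\setminus\{\tx\})+\delta$. Then,
before $\tx$ is included, at most $2\budget/\delta$ of these heights certify a
block that omits it.
\end{enumerate}
\end{theorem}

\section{Changing Committees}\label{sec.dynamic}

When committees change, the ledgers that a client accepts depend on what it has
already confirmed. Two clients with the same certificates may then accept
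different ledgers. However, they judge a block in the same way as long as
neither has confirmed beyond its parent, and this suffices for safety.

\subsection{Setting and Construction}

We recall the construction of~\cite[Section 5.1]{smrgame}, listing the checks
of its consumer \texttt{bootstrap} by block instead of by epoch.

\noindent\textbf{Epochs and committees.} Rounds are grouped into epochs of a
fixed length. A block $x$ records the round of its proposal, and $\ep(x)$ is
the epoch of that round. We treat $G$ as the last block of the empty ledger,
earlier than all other blocks and with $\ep(G)=0$. The committee $\comm_0$ is
fixed by $G$. For $e\geq1$, a ledger designates $\comm_e$ as a public function
of the state after its last block $p$ with $\ep(p)<e$. The \emph{handover
certificate} $\handover_e$ consists of $q$ signatures of $\comm_{e-1}$ on $e$
and the hash of $p$, and the next block includes it. Stores now keep all
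well-formed certificates, so \Cref{lem.snapshot} and its proof are unchanged.

\noindent\textbf{Successors.} Let $P$ be a ledger with last block $p$. A block
$x$, with its certificate, \emph{follows} $P$ if $x$ has parent $p$ and a later
round than $p$, executes correctly after $P$, is certified by the committee
that $P$ designates for $\ep(x)$, and includes a correct $\handover_e$ for
every $e$ with $\ep(p)<e\leq\ep(x)$. This condition makes no reference to a
client. We write $Px$ for $P$ extended by $x$.

\noindent\textbf{Anchors and clients.} Let $e_0$ be the epoch of the last block
of a client's output. Its \emph{anchor} is the last block of the output with an
epoch below $e_0$, or $G$ if there is none. Only the acceptance test of rule 2
changes. The client accepts a ledger if the ledger agrees with the output up to
the anchor, the client holds its blocks from the anchor onward, and each block
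above the anchor follows the prefix below it. There is one exception. The first
block above the anchor must have epoch at least $e_0$, and its handovers
$\handover_e$ with $e\leq e_0$ are not checked.

\subsection{Analysis}

\begin{theorem}[Dynamic safety]\label{thm.dynamic}
Under synchrony and existential honesty, the construction with anchors is safe,
however the validators behave, however long clients sleep, and whether or not
stake remains slashable.
\end{theorem}

The proof, in \Cref{app.dynamic}, considers the first time each of two clients
confirms beyond their fork. The later client has checked the common prefix
itself. It needs just one more block to see the conflict, and \eqref{eq.chain}
supplies that block.

\section{Discussion}\label{sec.discussion}

\paragraph{Division of the fees.} Our proof of the upper bound never uses how
the fees of the censoring block are divided. As long as the fallback is worth
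at least $V/q$ to each rational signer, \eqref{eq.main} holds for any division,
and also if the rational signers pay one another, since this leaves their total
unchanged. The two intermediate estimates of~\cite{smrgame} do depend on the
division. A rational signer with a large share may need no bribe, and a
Byzantine proposer may earn more than $\rho\reward(b)$.

\paragraph{Limits.} The guarantees have the same limits as in~\cite{smrgame}.
The fallback is an assumption on how certificates are formed, and blocks have
no size limit. \Cref{thm.liveness} counts certified heights, so it does not
bound the length of a stall, and it promises no inclusion below its fee
threshold.

\appendix
\section{Proofs of Section~\ref{sec.analysis}}\label{app.static}

\begin{proofof}{\Cref{lem.snapshot}}
The client forwarded every certificate of $R^c_t$ by round $t$, which gives the
first inclusion. Its latest request reaches $\node$ in some round
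$r\leq t+\Delta$. (For a client that has been awake from the start, take the
start, when the store is empty.) In round $r$ the node sends its whole store to
$c$, and afterwards it sends each addition immediately. So all of
$Q_{t+\Delta}$ is sent to $c$ during $[r,t+\Delta]$. Since $c$ is awake
throughout $[r,t+2\Delta]$, it holds all of it in round $t+2\Delta$.
\end{proofof}

\begin{proofof}{\Cref{thm.safety}}
Let honest clients $c_1$ and $c_2$ set their outputs to $\ledger_1$ and
$\ledger_2$ in rounds $s_1\leq s_2$. The ledger $\ledger_1$ is valid and its
certificates are in $R^{c_1}_{s_1-2\Delta}$. By \eqref{eq.chain} they are in
$R^{c_2}_{s_2}$, so $c_2$ has $\ledger_1$ in $\seen$ when it confirms
$\ledger_2$. By rule 3, the two ledgers do not conflict.
\end{proofof}

\begin{proofof}{\Cref{lem.conservation}}
The shares of the set and the reward $g_h$ are disjoint parts of $\reward(b)$,
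and the side payments to the set are part of $\paid_h$. Hence
$I-\reward(b)\leq\paid_h-g_h$, with equality under the conditions of the second
claim. Both claims follow from $\budget_h=\max(0,\ \paid_h-g_h)$.
\end{proofof}

\begin{proofof}{\Cref{lem.equivocation}}
Certificates of conflicting blocks have at least $2q-(3f+1)=f+1$ signers in
common, so some rational validator $v$ would forfeit its stake. Take the
signature by which it first does so, on a block of height $h$. By
\Cref{thm.safety}, nothing is double-spent and at most one block of height $h$
is rewarded. Apply \Cref{lem.conservation} to $\{v\}$ and that block, or to the
signed block if none is rewarded. The signature brings at most
$\maxfee+\budget_h\leq D$ and costs $D$, so $v$ does not make it. Thus
certified blocks never conflict. Every ledger in $\seen$ consists of certified
blocks, so no honest client freezes.
\end{proofof}

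\begin{proofof}{\Cref{thm.censorship}}
Item 1. Let $b$ be the block and $V=\reward(\mempool_h)$. The fallback block of
each rational signer contains $\mempool_h$, so it pays at least $V/q$. Since
$\cens_h>0$, signing $b$ instead is a deviation, so each of the $(1-\rho)q>0$
rational signers has an income above $V/q$. By \Cref{lem.conservation},
$(1-\rho)V<\reward(b)+\budget_h$. This is the claim, because
$\cens_h=V-\reward(b)$.

Item 2. Let $V=\reward(M)$. The adversary has $b=M\setminus X$ proposed and
signs it with $\rho q$ of his validators. He raises the income of each of the
$(1-\rho)q$ rational signers to $V/q+\varepsilon/|\rat|$ and pays nothing else.
Their fallback block is $M$ and pays only $V/q$, so they sign $b$, and
$\mempool_h=M$. Their total income is $(1-\rho)V+\varepsilon$, and
$\reward(b)=V-c$. Once $b$ is confirmed, \Cref{lem.conservation} gives
$\budget_h=\max(0,\ c-\rho V+\varepsilon)$.
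\end{proofof}

\begin{proofof}{\Cref{cor.inclusion}}
If $b$ omits $\tx$, then $\cens_h>0$ and $\reward(b)\leq W$. So \eqref{eq.main}
gives $(1-\rho)(W+\tx.\fee)<W+\budget_h$, which is the first inequality. The
second follows from $\rho\leq f/(2f+1)$.
\end{proofof}

\begin{proofof}{\Cref{thm.liveness}}
By \Cref{lem.equivocation}, certified blocks never conflict and honest clients
never freeze.

Item 1. By \Cref{lem.snapshot} with $t=s'$, the client holds the certificates
of $\ledger$ in round $s'+2\Delta$. It has therefore accepted $\ledger$ since
it last woke, and the confirmation runs by round $s'+4\Delta$. Neither the
output nor a ledger in $\seen$ conflicts with $\ledger$. So the output either
becomes $\ledger$ or already extends it.

Item 2. From round $r+\Delta$ until its inclusion, $\tx$ is pending at every
validator, so it lies in $\mempool_h$ at the heights in question. If the block
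of such a height omits it, \Cref{cor.inclusion} gives
$\delta<\frac{2f+1}{f+1}\budget_h\leq2\budget_h$. Since
$\sum_h\budget_h\leq\budget$, this happens at most $2\budget/\delta$ times.
\end{proofof}

\section{Proofs of Section~\ref{sec.dynamic}}\label{app.dynamic}

\begin{proofof}{\Cref{thm.dynamic}}
While the output of a client is a prefix of a ledger $P$, its acceptance test
has two properties.
\begin{enumerate}
\item[(a)] A block on top of $P$ passes if and only if it follows $P$. Indeed,
the last block of $P$ has epoch at least $e_0$, so the exception has no effect.
\item[(b)] Once the blocks of $P$ have passed, they keep passing until the
client sleeps. Indeed, the anchor and $e_0$ only advance, which removes checks,
and the first block above a new anchor has epoch $e_0$ by definition.
\end{enumerate}

Suppose that the outputs of honest clients $c_1$ and $c_2$ conflict. Then they
extend $Px_1$ and $Px_2$, for some ledger $P$ and blocks $x_1\neq x_2$. Let
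$\ledger_i$ be the first output of $c_i$ that extends $Px_i$, confirmed in
round $s_i$, and say $s_1\leq s_2$. Outputs only grow, so until that
confirmation the output of $c_i$ is a prefix of $P$.

Client $c_1$ accepted $\ledger_1$ in round $s_1-2\Delta$. So it held $x_1$ in
that round, and $x_1$ follows $P$ by (a). By \eqref{eq.chain}, $c_2$ holds
$x_1$, with the same certificate, after the last message that it processes
before confirming $\ledger_2$. It accepted $\ledger_2$ in round $s_2-2\Delta$
and has not slept since. Hence, on that last message, the blocks of $P$ pass by
(b) and $x_1$ passes by (a). So $c_2$ has $Px_1$ in $\seen$. This ledger
conflicts with $\ledger_2$, contradicting rule 3.
\end{proofof}

\end{document}
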